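\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sign}{Sign}

\begin{document}
\title{\Large\bf Monotone stochastic differential variational inequalities:\\ a sharp existence theorem with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: In this paper, we study stochastic differential variational inequalities in $\R^n$ that are monotone but not strongly monotone. The drift and the diffusion coefficient $g$ are affine in the multiplier, and $g$ may be degenerate everywhere. We prove that a weak solution exists if any two solutions $u,v$ of the variational inequality satisfy $g(u)=g(v)$ or $\rank[g(u)\ g(v)]=n$. The proof rests on a bang-bang principle for Fokker--Planck equations, by which convexity is needed only at singular covariance matrices. Moreover, when $g$ depends on the multiplier alone, we show that this condition is necessary for solvability with all drifts and all monotone mappings. In particular, the existence theorems of Filippov and of Pang and Stewart extend to It\^o equations if and only if $n=1$, and to driftless It\^o equations if and only if $n\le2$. Finally, we treat a circuit with ideal diodes and nonconvex optimal control of degenerate diffusions.

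\section{Introduction}
The systematic theory of differential variational inequalities (DVIs) goes back to Pang and Stewart \cite{PS}. Their basic existence theorem allows the variational inequality to have many solutions. Suppose that it is monotone, that its solution sets are nonempty and of linear growth, and that the vector field is affine in the multiplier. Then the DVI is a differential inclusion with closed graph and convex values, and Filippov's theorem \cite{Fil} provides a solution.

Zhang, Chen, Huang and Li \cite{ZCHL} introduced the stochastic counterpart (SDVI). We consider its initial value problem with deterministic data:
\begin{equation}\label{S1}
\left\{
\begin{aligned}
&dx(t)=f(t,x(t),u(t))\,dt+g(t,x(t),u(t))\,dB_t,\quad t\in[0,T],\quad x(0)=x_0\in\R^n,\\
&u(t)\in S(t,x(t))\quad\text{for a.e. }(t,\omega).
\end{aligned}
\right.
\end{equation}
Here $B$ is an $l$-dimensional Brownian motion, $K\subset\R^m$ is nonempty, closed and convex, and
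$$S(t,x)=\{u\in K:\langle F(t,x,u),v-u\rangle\ge0\ \text{ for all }v\in K\}.$$
Existence, uniqueness and convergence of the Euler scheme are proved in \cite{ZCHL} for Lipschitz data and strongly monotone $F$. Recent extensions retain strong monotonicity; see \cite{SZH}. However, the leading example of \cite{ZCHL}, a circuit with ideal diodes, is only monotone. It is regularized there by adding $\eps u$ to $F$, and the case $\eps=0$ is examined only numerically. This raises the question whether the theorem of Pang and Stewart holds for SDVI \eqref{S1}.

The difficulty is that the law of $x$ is governed by the set
\begin{equation}\label{Psi}
\Psi(t,x)=\{(f,gg^\top)(t,x,u):u\in S(t,x)\},
\end{equation}
which is usually not convex, since $gg^\top$ is quadratic in $u$. Several special cases avoid this difficulty. Set-valued terms that occur only in the drift are treated in \cite{Co,GPS}. If $gg^\top$ is uniformly positive definite, Krylov's theorem \cite{Kr} applies to any Borel selection of $S$. If $\Psi$ has convex values, compactness methods apply \cite{ENJ,HL,Ki}. For coefficients that are both discontinuous and degenerate, one can convexify on the degeneracy set, as in \cite{LV}, but the resulting process need not solve \eqref{S1}. The first purpose of this paper is to prove existence when, at each $(t,x)$, any two points $u,v\in S(t,x)$ satisfy
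\begin{equation}\label{R}
g(t,x,u)=g(t,x,v)\qquad\text{or}\qquad \rank\big[\,g(t,x,u)\ \ g(t,x,v)\,\big]=n .
\end{equation}
Neither matrix needs to have rank $n$. We deduce this from a general result, Theorem \ref{th-bang}: for any $\Psi$ with closed graph and linear growth, the convexified problem has a solution whose characteristics lie in $\Psi$ itself whenever its covariance is nonsingular. The same result describes the limits of the regularized Euler scheme. For $t_i=ih$ and $t\in[t_i,t_{i+1}]$, this scheme is
\begin{equation}\label{Euler}
\left\{
\begin{aligned}
&x_{h,\eps}(t)=x_i+f(t_i,x_i,u_i)(t-t_i)+g(t_i,x_i,u_i)(B_t-B_{t_i}),\quad x_{i+1}=x_{h,\eps}(t_{i+1}),\\
&u_i\in K,\quad \langle F(t_i,x_i,u_i)+\eps u_i,v-u_i\rangle\ge0\quad\text{for all }v\in K.
\end{aligned}
\right.
\end{equation}

Our second purpose is to show that \eqref{R} is necessary. Let $\Sign$ be the sign function with $\Sign0=[-1,1]$. We construct a smooth function $G$ such that the planar system
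\begin{equation}\label{plane}
dx_1=(2+u)\,dB_t,\qquad dx_2=u\,dt,\qquad u\in\Sign G(t,x)
\end{equation}
has no weak solution, for any $x_0$ and any $T>0$. This is SDVI \eqref{S1} with $K=[-1,1]$ and $F=-G$. The construction can be embedded in every diffusion coefficient $g(u)$ that violates \eqref{R}, which gives an exact characterization (Theorem \ref{th-iff}). To our knowledge, both directions are new.

Several ideas behind the existence proof have precedents. Extreme occupation measures are known to correspond to nonrandomized controls when the diffusion is nondegenerate and only the drift is controlled \cite{ABG}. We split a Fokker--Planck solution by a nonlinear parabolic equation, which resembles the calibration system of Jourdain and Zhou \cite{JZ}. The splitting is an analogue of Uy's theorem \cite{Uy} that every planar set of positive area carries a nonzero bounded function with bounded Beurling transform. Lemma \ref{lm-strong} is a parabolic version of an argument of Allard \cite{Al} and of De Philippis and Rindler \cite{DR}.

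The rest of the paper is organized as follows. Section 2 collects definitions and lemmas. Section 3 contains the existence theorems and the analysis of \eqref{Euler}. Section 4 proves necessity, and Section 5 gives two applications.

\section{Preliminaries}
We write $\mathbb S_+$ for the nonnegative definite $n\times n$ matrices, $a:a'$ for the trace of $aa'$, and $\co$ for the convex hull.

\begin{defn}${}$
\begin{itemize}
\item A weak solution of \eqref{S1} is a triple $(x,u,B)$ satisfying \eqref{S1} on some filtered probability space, with $u$ progressively measurable.
\item An It\^o process with characteristics $(b_t,a_t)$ is a continuous adapted process $X$ such that $X-\int b_t\,dt$ is a local martingale with quadratic variation $\int a_t\,dt$.
\item A map $\Psi$ from $[0,T]\times\R^n$ to the nonempty subsets of $\R^n\times\mathbb S_+$ is admissible if its graph is closed and $|b|^2+|a|\le L(1+|x|^2)$ for $(b,a)\in\Psi(t,x)$, with a constant $L$. Then $\co\Psi$ is also admissible.
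\item A solution for $\Psi$ is an It\^o process with $X_0=x_0$ and $(b_t,a_t)\in\Psi(t,X_t)$ for a.e. $(t,\omega)$. A relaxed solution is a solution for $\co\Psi$. It is reduced if $(b_t,a_t)\in\Psi(t,X_t)$ for a.e. $(t,\omega)$ with $\det a_t>0$.
\item The flux of a relaxed solution is the triple of measures $(\rho,J,A)$ on $[0,T]\times\R^n$ given by
$$\int\zeta\,d(\rho,J,A)=\E\int_0^T\zeta(t,X_t)\,(1,b_t,a_t)\,dt .$$
\end{itemize}
\end{defn}

Let $\Psi$ be admissible. The following lemma is a standard part of the compactness method \cite{ENJ,HL}.

\begin{lm}\label{lm-comp}
Let $X^k$ be It\^o processes starting from $x_0$ with $|b^k_t|^2+|a^k_t|\le C(1+\sup_{s\le t}|X^k_s|^2)$. Suppose that the distance from $(t,X^k_t,b^k_t,a^k_t)$ to the graph of $\co\Psi$ tends to zero in measure. Then $\sup_t|X^k_t|$ is bounded in every $L^p$, $p<\infty$, and a subsequence of $(X^k,\int b^k,\int a^k)$ converges in law to $(X,\int b,\int a)$, where $X$ is a relaxed solution.
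\end{lm}
\begin{proof}
The Burkholder--Davis--Gundy and Gronwall inequalities give the moment bounds, and Kolmogorov's criterion gives tightness. The martingale properties pass to the limit by uniform integrability. By Skorokhod's theorem we may assume that, almost surely, the paths converge uniformly and the above distance tends to zero for a.e. $t$. On such a path, $(b^k,a^k)\to(b,a)$ weakly in $L^2(0,T)$. Since the graph is closed, the distance from $(b^k_t,a^k_t)$ to $\co\Psi(t,X_t)$ tends to zero for a.e. $t$. Mazur's lemma gives $(b_t,a_t)\in\co\Psi(t,X_t)$.
\end{proof}

Let $\mathcal R$ be the set of laws of $(X,\int b,\int a)$ for all relaxed solutions. It is convex, and it is compact by Lemma \ref{lm-comp}. It is nonempty, by the same lemma applied to the Euler approximations for a Borel selection of $\Psi$. The flux depends affinely and continuously on the law. Hence the set $\mathcal M$ of all fluxes is nonempty, convex, compact and metrizable in the weak topology.

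For $(\rho,J,A)\in\mathcal M$, conditioning on $(t,X_t)$ gives $J=b\rho$ and $A=a\rho$, with Borel functions $(b,a)(t,x)\in\co\Psi(t,x)$. It\^o's formula gives
\begin{equation}\label{FP}
\int\big(\partial_t\zeta+b\cdot\nabla\zeta+\tfrac12a:D^2\zeta\big)\,d\rho=-\zeta(0,x_0),\qquad \zeta\in C_c^\infty([0,T)\times\R^n).
\end{equation}
The converse is the superposition principle.

\begin{lm}\label{lm-sup}\cite{Fig,Tr}
Let $\rho=\rho_t(dx)\,dt$ be a nonnegative measure and let $(b,a)$ be Borel with values in $\R^n\times\mathbb S_+$. Suppose that $\int(1+|b|+|a|)\,d\rho<\infty$ and that \eqref{FP} holds. Then there is an It\^o process starting from $x_0$, with characteristics $(b,a)(t,X_t)$, such that $X_t$ has law $\rho_t$ for a.e. $t$.
\end{lm}

\begin{lm}\label{lm-kr}\cite[Section 2.2]{Kr}
If $X$ is an It\^o process with locally bounded characteristics and $Z\subset\R^{1+n}$ is a Borel set of Lebesgue measure zero, then $\int_0^T\one_Z(t,X_t)\det a_t\,dt=0$ almost surely.
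\end{lm}

\begin{lm}\label{lm-strong}
Let $Q=(-1,1)\times\{|x|<1\}$ and $\mathcal H=\partial_t-\frac12a_0:D^2$, with $a_0$ constant and positive definite. Suppose that $0\le p_j\le1$, that $p_j\to p$ weakly in $L^2(Q)$, and that
$$\mathcal Hp_j=\partial_te^0_j+\dv e^1_j+\dv\dv e^2_j\quad\text{in }Q,$$
where each $e^i_j$ is a bounded function and $e^i_j\to0$ in $L^1(Q)$. Then $p_j\to p$ in measure.
\end{lm}
\begin{proof}
Let $\Gamma$ be the fundamental solution of $\mathcal H$, and let $\chi\in C_c^\infty(Q)$. Then $\chi p_j=\Gamma*\mathcal H(\chi p_j)=H_j+R_j$, where
$$H_j=\Gamma*\big(p_j(\partial_t\chi+\tfrac12a_0:D^2\chi)-\dv(p_ja_0\nabla\chi)\big),\qquad R_j=\Gamma*(\chi\mathcal Hp_j).$$
Since $\Gamma$ and $\nabla\Gamma$ are locally integrable, the $H_j$ are uniformly bounded and equicontinuous on $Q$. By Leibniz's rule, $R_j$ is a finite sum of components of $\Gamma*e$, $\nabla\Gamma*e$, $\partial_t\Gamma*e$ and $D^2\Gamma*e$, where each $e$ is supported in $Q$ and tends to zero in $L^1$. The last two operators are of weak type $(1,1)$, by parabolic Calder\'on--Zygmund theory \cite{FR}. Thus $R_j\to0$ on $Q$, both in measure and in distributions. Consequently $H_j\to\chi p$ in distributions, hence uniformly, and so $\chi p_j\to\chi p$ in measure.
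\end{proof}

\section{Existence of solutions and limits of the Euler scheme}
In this section, we prove that SDVI \eqref{S1} is solvable under the following two assumptions.

\begin{assumption}\label{A1}${}$
\begin{itemize}
\item[(i)] $f$, $g$ and $F$ are continuous, $f$ and $g$ are affine in $u$, and $F$ is monotone in $u$;
\item[(ii)] $|f(t,x,u)|+|g(t,x,u)|\le L(1+|x|+|u|)$;
\item[(iii)] $S(t,x)$ is nonempty, and $|u|\le L(1+|x|)$ for $u\in S(t,x)$.
\end{itemize}
\end{assumption}

Condition (iii) is automatic if $K$ is compact. Under Assumption \ref{A1}, $S$ has closed graph and convex values, and the map \eqref{Psi} is admissible.

We need \eqref{R} only for those multipliers whose noise is tangent to the discontinuities of $S$. If $\partial_tF$ and $D_xF$ exist and are continuous, put
$$\mathcal N(t,x)=\operatorname{span}\{D_xF(t,x,u)^\top(u-v):u,v\in S(t,x)\}.$$
Otherwise put $\mathcal N(t,x)=\{0\}$. Let
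$$S^*(t,x)=\{u\in S(t,x):g(t,x,u)^\top p=0\ \text{ for all }p\in\mathcal N(t,x)\}.$$

\begin{assumption}\label{A2}
Condition \eqref{R} holds for all $(t,x)$ and all $u,v\in S^*(t,x)$.
\end{assumption}

The main step concerns an arbitrary admissible $\Psi$.

\begin{lm}\label{lm-ext}
Let $\mathbf m=(\rho,J,A)=(\rho,b\rho,a\rho)$ be an extreme point of $\mathcal M$. Then, for $\rho$-a.e. $(t,x)$ with $\det a(t,x)>0$, the pair $(b,a)(t,x)$ is an extreme point of $\co\Psi(t,x)$.
\end{lm}
\begin{proof}
Suppose not. By the von Neumann selection theorem, there are a Borel set $E\subset\{\det a>0\}$ with $\rho(E)>0$ and a Borel pair $(b',a')$, nonzero exactly on $E$, such that $(b,a)\pm(b',a')\in\co\Psi$. Put $J'=b'\rho$ and $A'=a'\rho$, and note that $A\pm A'\ge0$.

\emph{Step 1: an approximate splitting.} Extend the measures to all $t\in\R$ by keeping the process constant outside $[0,T]$, so that $J,A,J',A'$ vanish there. Then
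$$\mathcal D(\rho,J,A):=\partial_t\rho+\dv J-\tfrac12\dv\dv A=0\quad\text{in }\R^{1+n}.$$
Let $\gamma_\delta$ be the centered Gaussian density on $\R^{1+n}$ with covariance $\delta^2I$. A subscript $\delta$ on a measure denotes convolution with $\gamma_\delta$. Then $\rho_\delta>0$, and $A_\delta$ is positive definite everywhere because $\rho(E)>0$. With $V=\frac12\dv A_\delta-J_\delta$ and $V'=\frac12\dv A'_\delta-J'_\delta$, we have $\partial_t\rho_\delta=\dv V$.

Let $\Phi(s)=s^2(1-s)^2$ on $[0,1]$ and $\Phi=0$ elsewhere. Then $\Phi\in C^1$, $|\Phi'|\le\frac12$, and $\Phi(s)\le\min(s,1-s)$ on $[0,1]$. In the cylinder $(-1,T)\times\{|x|<1/\delta\}$ we solve
\begin{equation}\label{split}
\mathcal D\big(q\rho_\delta,\ qJ_\delta+\Phi(q)J'_\delta,\ qA_\delta+\Phi(q)A'_\delta\big)=0,
\end{equation}
with $q=\frac12$ on the parabolic boundary. Equivalently,
\begin{equation}\label{split2}
\rho_\delta\,\partial_tq=\dv\Big(\tfrac12\big(A_\delta+\Phi'(q)A'_\delta\big)\nabla q+\Phi(q)V'\Big)+V\cdot\nabla q .
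\end{equation}
Replace $q$ inside $\Phi$ and $\Phi'$ by a given $\tilde q\in L^2$. The resulting linear problem has bounded coefficients. It is uniformly parabolic, since $A_\delta+\Phi'(\tilde q)A'_\delta\ge\frac12A_\delta$. For its unique weak solution, $q-\frac12$ is bounded in $L^2_tH^1_0\cap H^1_tH^{-1}$, independently of $\tilde q$. By the Aubin--Lions lemma and uniqueness, the map $\tilde q\mapsto q$ is continuous on $L^2$ with relatively compact range. Schauder's theorem gives a solution $q^\delta$ of \eqref{split2}.

Test \eqref{split2} with $k=(q^\delta-1)^+$ or $k=\min(q^\delta,0)$. Where $k\ne0$, the terms with $\Phi$ and $\Phi'$ vanish. Using $\partial_t\rho_\delta=\dv V$, we get $\frac d{dt}\int k^2\rho_\delta\,dx\le0$. Therefore $0\le q^\delta\le1$. We set $q^\delta=\frac12$ outside the cylinder.

\emph{Step 2: the limit is trivial.} Along a sequence $\delta\to0$, which we fix from now on,
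$$q^\delta*\gamma_\delta\to q,\qquad \Phi(q^\delta)*\gamma_\delta\to\varphi\qquad\text{weakly* in }L^\infty(\rho),$$
and $0\le\varphi\le\min(q,1-q)$. If $\mu$ is one of $\rho,J,A,J',A'$ and $\zeta\in C^1_c$, then
\begin{equation}\label{weak}
\int\zeta q^\delta\mu_\delta=\int(\zeta q^\delta)*\gamma_\delta\,d\mu=\int\zeta\,(q^\delta*\gamma_\delta)\,d\mu+o(1)\to\int\zeta q\,d\mu .
\end{equation}
The same holds with $\Phi(q^\delta)$ and $\varphi$ in place of $q^\delta$ and $q$. Hence
$$\mathbf m_1=(q\rho,\ qJ+\varphi J',\ qA+\varphi A')$$
solves $\mathcal D\mathbf m_1=0$ for $-1<t<T$, with initial value $\frac12\delta_{x_0}$ at $t=-1$. Its last two components vanish for $t<0$, so it has the same value at $t=0$.

Thus both $2\mathbf m_1$ and $2(\mathbf m-\mathbf m_1)$ satisfy \eqref{FP} on $[0,T]$. Their coefficients are
$$(b,a)+\frac\varphi q(b',a')\qquad\text{and}\qquad(b,a)-\frac\varphi{1-q}(b',a'),$$
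which lie in $\co\Psi$. By Lemma \ref{lm-sup}, both triples belong to $\mathcal M$. Their average is the extreme point $\mathbf m$, so both equal $\mathbf m$. Therefore
\begin{equation}\label{trivial}
q=\tfrac12\quad\rho\text{-a.e.},\qquad\varphi=0\quad\rho\text{-a.e. on }E.
\end{equation}

\emph{Step 3: blow-up at a point of $E$.} By Lemmas \ref{lm-sup} and \ref{lm-kr}, the nonzero measure $\one_E\rho$ is absolutely continuous. Apply Lebesgue's differentiation theorem for measures in the parabolic metric. It gives a point $(\bar t,\bar x)\in E$ with $0<\bar t<T$ and a number $c>0$ such that
\begin{equation}\label{leb}
|\rho-c\,dt\,dx|(Q_r)+|A-ca_0\,dt\,dx|(Q_r)+\rho(Q_r\setminus E)=o(r^{n+2}).
\end{equation}
Here $a_0=a(\bar t,\bar x)$ is positive definite and $Q_r=\{|t-\bar t|<r^2,\ |x-\bar x|<r\}$. We use \eqref{leb} at radius $2r$, together with \eqref{weak}, \eqref{trivial} and the local boundedness of $b$ and $b'$. This gives
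\begin{equation}\label{small}
\begin{aligned}
&\limsup_{\delta\to0}\int_{Q_r}\big(|\rho_\delta-c|+|A_\delta-ca_0|+\Phi(q^\delta)\rho_\delta\big)=o(r^{n+2}),\\
&\limsup_{\delta\to0}\int_{Q_r}\big(|J_\delta|+|J'_\delta|\big)=O(r^{n+2}).
\end{aligned}
\end{equation}
The first bound then also holds for $\Phi(q^\delta)$ and, as $|A'_\delta|\le|A_\delta|$ in the operator norm, for $\Phi(q^\delta)|A'_\delta|$.

Put $p(s,y)=q^\delta(\bar t+r^2s,\bar x+ry)$, and rescale the other functions in the same way. Equation \eqref{split} becomes
$$c\,\mathcal Hp=\partial_s\big(p(c-\rho_\delta)\big)-r\dv\big(pJ_\delta+\Phi(p)J'_\delta\big)+\tfrac12\dv\dv\big(p(A_\delta-ca_0)+\Phi(p)A'_\delta\big).$$
Let $r_j\to0$ and choose each $\delta_j$ sufficiently small. By \eqref{small}, the corresponding functions $p_j$ satisfy an equation as in Lemma \ref{lm-strong}, and $\Phi(p_j)\to0$ in $L^1(Q)$. By \eqref{weak} and \eqref{trivial}, $(q^\delta-\frac12)\rho_\delta\to0$ weakly on each fixed $Q_r$. Using a countable dense set of test functions and \eqref{small}, we can therefore also arrange that $p_j\to\frac12$ weakly. Lemma \ref{lm-strong} gives $p_j\to\frac12$ in measure. Since $\Phi(\frac12)>0$, this contradicts $\Phi(p_j)\to0$.
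\end{proof}

\begin{theorem}\label{th-bang}
Let $\Psi$ be admissible.
\begin{itemize}
\item[(i)] There exists a reduced solution whose characteristics are Borel functions of $(t,X_t)$. Every extreme point of $\mathcal M$ is the flux of such a solution.
\item[(ii)] For every relaxed solution $Y$, there is a reduced solution $X$ such that $X_t$ and $Y_t$ have the same law for each $t\in[0,T]$.
\end{itemize}
In particular, a solution for $\Psi$ exists if
\begin{equation}\label{degconv}
(b,a)\in\co\Psi(t,x),\quad\det a=0\qquad\Longrightarrow\qquad(b,a)\in\Psi(t,x).
\end{equation}
\end{theorem}
\begin{proof}
Extreme points of $\mathcal M$ exist by the Krein--Milman theorem, and extreme points of $\co\Psi(t,x)$ belong to $\Psi(t,x)$. Thus (i) follows from Lemmas \ref{lm-ext} and \ref{lm-sup}.

By Choquet's theorem, the flux of $Y$ equals $\int\mathbf m\,\pi(d\mathbf m)$ for a probability measure $\pi$ on the extreme points of $\mathcal M$. An element of $\mathcal R$ is reduced exactly when it gives full mass to a fixed Borel set of paths. By (i) and the von Neumann theorem, we can select, $\pi$-measurably, a reduced law $P_{\mathbf m}\in\mathcal R$ with flux $\mathbf m$. Then $\int P_{\mathbf m}\,\pi(d\mathbf m)$ is reduced and has the same flux as $Y$. The marginals agree for a.e. $t$, and hence for all $t$ by continuity.
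\end{proof}

We return to SDVI \eqref{S1}, with $\Psi$ given by \eqref{Psi}.

\begin{lm}\label{lm-tan}
Under Assumption \ref{A1}, every relaxed solution satisfies $a_t\,\mathcal N(t,X_t)=\{0\}$ for a.e. $(t,\omega)$.
\end{lm}
\begin{proof}
We may assume that $\partial_tF$ and $D_xF$ are continuous. There are countably many Borel selections of $S$ whose values are dense in each $S(t,x)$. Let $u_t$ and $v_t$ be two of them evaluated at $(t,X_t)$. Put $\tilde p_t=D_xF(t,X_t,u_t)^\top(u_t-v_t)$ and $p_t=\tilde p_t/(1+|\tilde p_t|)$. It suffices to show that $a_tp_t=0$.

The variational inequalities for $u_{t+h}$ and $v_t$, together with monotonicity, give
$$\langle F(t+h,X_{t+h},u_{t+h})-F(t,X_t,u_{t+h}),\,u_{t+h}-v_t\rangle\le0 .$$
The variables $Z^h_t=(X_{t+h}-X_t)/\sqrt h$ are bounded in $L^4$, and $u_{t+h}\to u_t$ in measure as $h\to0$, by continuity of translations. Dividing by $\sqrt h$, we find that $(p_t\cdot Z^h_t)^+\to0$ in measure, and hence in $L^1(dt\times\mathbb P)$. As $p_t$ is bounded and adapted, $\E[p_t\cdot Z^h_t]=O(\sqrt h)$. Thus $p\cdot Z^h\to0$ in $L^1$, and therefore in $L^2$. On the other hand, It\^o's isometry gives
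$$\E\int_0^{T-h}(p_t\cdot Z^h_t)^2\,dt\to\E\int_0^Tp_t^\top a_tp_t\,dt .$$
Hence $a_tp_t=0$ a.e.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th-ex}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] SDVI \eqref{S1} has a weak solution with $u(t)=s(t,x(t))$ for a Borel selection $s$ of $S$.
\item[(ii)] Every sequence of positive pairs $(h,\eps)\to(0,0)$ has a subsequence along which $x_{h,\eps}(t)\to x(t)$ in law for all $t$, where $x$ is the state of a weak solution.
\item[(iii)] If $g(t,x,\cdot)$ is constant on each $S^*(t,x)$, then every limit in law of $x_{h,\eps}$ in $C([0,T];\R^n)$ is the state of a weak solution.
\end{itemize}
\end{theorem}
\begin{proof}
Let $X$ be a reduced solution. Consider a point $(t,\omega)$ at which $\det a_t=0$ and the conclusion of Lemma \ref{lm-tan} holds. Write
$$(b_t,a_t)=\sum_i\lambda_i\,(f,gg^\top)(t,X_t,v_i),\qquad\lambda_i>0,\quad\sum_i\lambda_i=1,\quad v_i\in S(t,X_t).$$
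The range of each $g(t,X_t,v_i)$ lies in the range of $a_t$, which is a proper subspace orthogonal to $\mathcal N(t,X_t)$. Hence $v_i\in S^*(t,X_t)$, and Assumption \ref{A2} shows that all the matrices $g(t,X_t,v_i)$ coincide. Since $f$ and $g$ are affine, $(b_t,a_t)$ is the value of $(f,gg^\top)$ at $\sum\lambda_iv_i\in S(t,X_t)$. Thus $X$ is a solution for $\Psi$. Under the hypothesis of (iii), this argument does not use $\det a_t=0$, so it applies to every relaxed solution.

Given a solution for $\Psi$, select $u(t)\in S(t,X_t)$, as a Borel function of $(t,X_t,b_t,a_t)$, so that $(f,gg^\top)(t,X_t,u(t))=(b_t,a_t)$. The martingale representation theorem provides, on an extended space, a Brownian motion for which \eqref{S1} holds. Now (i) follows from Theorem \ref{th-bang}(i).

Let $u^\eps(t,x)$ be the unique solution of the variational inequality for $F+\eps u$. For $u\in S(t,x)$, monotonicity gives $\langle u^\eps,u-u^\eps\rangle\ge0$, so $|u^\eps|\le|u|\le L(1+|x|)$. If $(t_k,x_k,\eps_k)\to(t,x,0)$, then every cluster point of $u^{\eps_k}(t_k,x_k)$ lies in $S(t,x)$. Hence Lemma \ref{lm-comp} applies to \eqref{Euler}, and all limit points are relaxed solutions. This proves (iii). Together with Theorem \ref{th-bang}(ii), it also proves (ii).
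\end{proof}

\begin{remark}\rm
These assumptions do not give uniqueness, as $F=0$ shows. Nor do they give strong solutions: take $K=\R$, $f=0$, $g=u$ and $F=u-\sigma(x)$, with the continuous coefficient $\sigma$ of Barlow \cite{Ba}. If \eqref{R} holds on all of $S(t,x)$, the proof of (i) applies to any map $S$ with closed graph, nonempty convex values and linear growth.
\end{remark}

\section{Necessity of the rank condition}
In this section, we construct the function $G$ in \eqref{plane}. The argument is deterministic and uses only the regularity of local times. We prescribe the multiplier on infinitely many layers, which alternate between two kinds. Layers of the first kind fix the mean velocity of $x_2$. Layers of the second kind convert quadratic variation of $x_1$ into displacement of $x_2$. Together they impose incompatible values on $u$ and $u^2$.

Fix a continuous, strictly convex function $\alpha:[-1,1]\to(0,\infty)$. Let $\ell$ be the affine function that agrees with $\alpha$ at $\pm1$, and let $\ell'$ be its slope. Put $\Lambda=\ell-\alpha$, so that $\Lambda(\pm1)=0$ and $\Lambda>0$ on $(-1,1)$. Fix also $M\ge1$ and a compact interval $I$ with $0<|I|\le1$. For an interval $\Delta\subset I$, write
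$$[k]_\Delta=\sup_{r,t\in\Delta}\Big|\int_r^tk\Big| .$$

\begin{defn}${}$
\begin{itemize}
\item An $M$-path is a map $z_t=(t,\theta_t,y_t)$ from $I$ to $\R^3$ with the following properties. The function $y$ is Lipschitz with derivative $w\in[-1,1]$, and $\theta$ is $\frac14$-H\"older with constant $M$. For each interval $\Delta\subset I$ there is a function $L_\Delta$, $\frac14$-H\"older on $\R$ with constant $M$, such that $\int_\Delta\zeta(\theta_t)\alpha(w_t)\,dt=\int_\R\zeta L_\Delta$ for all bounded Borel $\zeta$.
\item For $O\subset\R^3$, we abbreviate $\one_O(z_t)$ to $\one_O$. An open set $O$ is regular if, for each $\eps>0$, there is an integer $k$ such that, for every $M$-path, the set $\{t:z_t\in O\}$ is the union of at most $k$ disjoint intervals and a set of measure at most $\eps$.
\item A pattern is a triple $(P,N,O)$ of disjoint open sets such that $O$ is regular and every $M$-path lies in $P\cup N\cup O$ for a.e. $t$.
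\item A path obeys $(P,N)$, or the pattern $(P,N,O)$, on $\Delta$ if, for a.e. $t\in\Delta$, we have $w_t=1$ when $z_t\in P$ and $w_t=-1$ when $z_t\in N$.
\end{itemize}
\end{defn}

Finite intersections of regular sets are regular.

\begin{lm}\label{lm-A}
Let $|v|\le\frac12$, $0<\mu\le\frac14$ and $0<\eps\le1$. There are a pattern and a number $\delta>0$ such that every $M$-path obeying the pattern on $\Delta$ satisfies:
\begin{itemize}
\item[(i)] $[w-v]_\Delta\le\eps$ and $[(w-v)\one_O]_\Delta\le\eps$;
\item[(ii)] if $[(w-v)\one_O]_\Delta\le\delta$, then $\int_\Delta(1-\one_O)\le3\mu|\Delta|+\eps$.
\end{itemize}
\end{lm}
\begin{proof}
Put $\kappa=\mu\eps/6$, $s=\kappa\eps/6$, $\delta=\mu s/4$ and $\xi=y-(v+\kappa)t$. Let $\chi=\chi(\xi)\in[0,1]$ be Lipschitz, equal to $1$ on the bands $s(\mathbb Z+[0,\mu])$ and zero outside $s(\mathbb Z+[-\frac\mu2,\frac{3\mu}2])$. For a large $\nu$, let $\tau$ be the fractional part of $\nu t$, and define
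$$P=\{0<\tau<\tfrac{1+v}2\chi\},\quad O=\{\tfrac{1+v}2\chi<\tau<1-\tfrac{1-v}2\chi\},\quad N=\{1-\tfrac{1-v}2\chi<\tau<1\}.$$

Along any path, $t\mapsto\chi(\xi_t)$ has a Lipschitz constant $C$ independent of the path and of $\nu$. If $\nu>C$, then in each period of $\tau$ the path passes through $P$, $O$ and $N$ on three consecutive, possibly empty, intervals. Thus we have a pattern. The first and third intervals have lengths $(1+v)\chi(\xi_{t'})/(2\nu)$ and $(1-v)\chi(\xi_{t''})/(2\nu)$, for some $t',t''$ in the period. For an obeying path, the integral of $(w-v)(1-\one_O)$ over the period is therefore
$$(1-v^2)\big(\chi(\xi_{t'})-\chi(\xi_{t''})\big)/(2\nu),$$
which is at most $C/\nu^2$ in absolute value. Allowing for two incomplete periods, we get $[(w-v)(1-\one_O)]_\Delta\le(C+3)/\nu$. Choose $\nu$ so that this is at most $\delta$. Then
\begin{equation}\label{xi}
\Big|\xi_t-\xi_r+\kappa(t-r)-\int_r^t(w-v)\one_O\Big|\le\delta,\qquad r,t\in\Delta .
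\end{equation}

While $\xi_t$ lies in a band, $\one_O=0$. By \eqref{xi}, $\xi$ cannot cross a band upwards, and a downward crossing takes time at least $\mu s/(2\kappa)$. Hence $|\xi_t-\xi_r|\le2s+2\kappa/\mu$. Both quantities in (i) are thus at most $2s+2\kappa/\mu+\kappa+\delta\le\eps$.

Under the hypothesis of (ii), fix $r\in\Delta$. By \eqref{xi}, $|\xi_t-\xi_r+\kappa(t-r)|\le\mu s/2$. For a.e. $t$ with $z_t\notin O$ we have $\chi(\xi_t)>0$, and so $\xi_r-\kappa(t-r)\in s(\mathbb Z+[-\mu,2\mu])$. These times have measure at most $3\mu(|\Delta|+s/\kappa)$, which proves (ii).
\end{proof}

\begin{lm}\label{lm-B}
There are constants $C_\alpha,\mu_*>0$, depending only on $\alpha$, with the following property. For $|v|\le\frac12$ and $0<\mu\le\mu_*$, there are numbers $v'$ and $\lambda>0$ with $|v'-v|\le C_\alpha\mu$ and $|\lambda\ell'|\le\frac12$. For each $\eps>0$ there is then a pattern such that every $M$-path obeying it on $\Delta$ satisfies
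$$\big[(w-v')\one_O-(1-\lambda\ell')(w-v)-\lambda\Lambda(w)\big]_\Delta\le\eps,\qquad\int_\Delta(1-\one_O)\le C_\alpha\mu|\Delta|+\eps .$$
\end{lm}
\begin{proof}
For a small $d>0$, let $P=\{\theta\in d(\mathbb Z+(0,\mu))\}$, $O=\{\theta\in d(\mathbb Z+(\mu,1))\}$ and $N=\emptyset$. Each $L_\Delta$ is supported in an interval of length $M$, and so is at most $M^2$. Since $\min\alpha>0$, the time spent by $\theta$ within distance $\eta$ of $d(\mathbb Z+\{0,\mu\})$ is $O(\eta)$, uniformly over $M$-paths. Divide $I$ into equal intervals on which $\theta$ oscillates by less than $\eta$. Those intervals on which the path stays in $O$ cover $\{t:z_t\in O\}$ up to measure $O(\eta)$. Thus we have a pattern.

The function $\one_P-\mu$ of $\theta$ has mean zero over each period. The H\"older continuity of the functions $L_\Delta$ therefore gives $[(\one_P-\mu)\alpha(w)]_\Delta\le(M+2d)Md^{1/4}$. For an obeying path, $\one_P\alpha(w)=\alpha(1)\one_P$. Hence
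\begin{equation}\label{speed}
\big[\one_P-\mu\,\alpha(w)/\alpha(1)\big]_\Delta\to0\quad\text{uniformly as }d\to0,
\end{equation}
which gives the second estimate. Now put
$$\beta=\frac{\mu\ell(v)}{\alpha(1)},\qquad v'=\frac{v-\beta}{1-\beta},\qquad\lambda=\frac{(1-v')\mu}{\alpha(1)} .$$
These numbers satisfy the stated bounds for small $\mu_*$, and $v-v'=(1-v')\beta$. Almost everywhere on $\Delta$,
$$(w-v')\one_O=w-v-(1-v')(\one_P-\beta),\qquad\alpha(w)=\ell(v)+\ell'\,(w-v)-\Lambda(w).$$
Combining these identities with \eqref{speed} gives the first estimate.
\end{proof}

\begin{lm}\label{lm-none}
There are disjoint open sets $P,N\subset\R^3$ such that no $M$-path obeys $(P,N)$ on $I$.
\end{lm}
\begin{proof}
Choose $0<\mu_0\le\mu_*$ with $(3+C_\alpha)\mu_0\le\frac14$. Put $\mu_k=2^{-k}\mu_0$ and $v_1=0$. Let $v_{k+1}$ and $\lambda_k$ be the numbers given by Lemma \ref{lm-B} for $(v_k,\mu_k)$. Then $|v_k|\le\frac14$, and $v_k$ converges to some $v_\infty$.

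We construct regular sets $\R^3=U_1\supset V_1\supset U_2\supset V_2\supset\cdots$. Inside $U_k$ we impose a pattern from Lemma \ref{lm-A} for $(v_k,\mu_k)$. This means that the intersections of $U_k$ with its first two sets are added to $P$ and $N$, and that $V_k$ is the intersection of $U_k$ with its third set. Inside $V_k$ we impose, in the same way, a pattern from Lemma \ref{lm-B} for $(v_k,\mu_k)$. This defines $U_{k+1}$. The resulting sets $P$ and $N$ are open and disjoint.

Consider a path that obeys $(P,N)$. By regularity, its visits to $U_k$, or to $V_k$, consist of a bounded number of intervals, up to a set of arbitrarily small measure. On each interval it obeys the pattern imposed there. We choose the tolerance of that pattern after the number of intervals has been fixed, and sum its estimates over the intervals. In this way, for any prescribed $\eps_k>0$, the pattern in $U_k$ can be chosen so that, for some $\delta_k>0$ and all obeying paths,
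\begin{gather}
[(w-v_k)\one_{U_k}]_I\le\eps_k,\qquad[(w-v_k)\one_{V_k}]_I\le\eps_k,\label{e1}\\
[(w-v_k)\one_{V_k}]_I\le\delta_k\quad\Longrightarrow\quad\int_I\one_{U_k\setminus V_k}\le3\mu_k|I|+\eps_k.\label{e2}
\end{gather}
Next, for any prescribed $\eps_{k+1}>0$, the pattern in $V_k$ can be chosen so that
\begin{gather}
\big[(w-v_{k+1})\one_{U_{k+1}}-(1-\lambda_k\ell')(w-v_k)\one_{V_k}-\lambda_k\Lambda(w)\big]_I\le\eps_{k+1},\label{e3}\\
\int_I\one_{V_k\setminus U_{k+1}}\le C_\alpha\mu_k|I|+\eps_{k+1}.\label{e4}
\end{gather}
In \eqref{e3} we used that $|w|=1$, and so $\Lambda(w)=0$, for a.e. $t$ with $z_t\notin V_k$. We choose the tolerances successively, subject to
$$\eps_1\le|I|/12,\qquad\eps_k\le\lambda_k/k,\qquad\eps_{k+1}\le\min(\eps_k/2,\ \delta_k/4).$$

Suppose that an obeying $M$-path exists. By \eqref{e3}, and \eqref{e1} for $k$ and $k+1$,
$$\lambda_k\int_I\Lambda(w)\le2\eps_{k+1}+\tfrac32\eps_k\le3\lambda_k/k\qquad\text{for every }k.$$
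Thus $\Lambda(w)=0$, that is, $|w|=1$ a.e. on $I$. Returning to \eqref{e3}, we now obtain $[(w-v_k)\one_{V_k}]_I\le4\eps_{k+1}\le\delta_k$. So the conclusion of \eqref{e2} holds for every $k$. Summing it and \eqref{e4} over $k$, we see that the path spends time at least $|I|/2$ in $Z=\bigcap_kU_k$.

Finally, letting $k\to\infty$ in \eqref{e1} gives $[(w-v_\infty)\one_Z]_I=0$. Hence $w=v_\infty\in[-\frac14,\frac14]$ on a set of positive measure, which contradicts $|w|=1$.
\end{proof}

\begin{theorem}\label{th-no}
There is a function $G\in C^\infty(\R^3)$, bounded together with all its derivatives, with the following property. For no $T>0$ do there exist processes $\theta,y,w$ on $[0,T]$ such that $\theta$ is a continuous local martingale and
$$d\langle\theta\rangle_t=\alpha(w_t)\,dt,\qquad dy_t=w_t\,dt,\qquad w_t\in\Sign G(t,\theta_t,y_t)\quad\text{a.e.}$$
In particular, for $\alpha(w)=(2+w)^2$, system \eqref{plane} has no weak solution.
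\end{theorem}
\begin{proof}
For $j\ge1$, apply Lemma \ref{lm-none} with $M=j$ and $I_j=[2^{-j},2^{1-j}]$, and intersect the two sets with $\{2^{-j}<t<2^{1-j}\}$. Let $P$ and $N$ be the unions over $j$. There are nonnegative smooth functions $G^+$ and $G^-$, bounded with all derivatives, that are positive exactly on $P$ and on $N$ respectively. Put $G=G^+-G^-$.

Suppose that the processes exist. Since $\langle\theta\rangle$ is Lipschitz, $\theta$ is almost surely $\frac14$-H\"older. Its local time is almost surely $\frac14$-H\"older in the space variable, uniformly in $t\le T$ \cite[Corollary VI.1.8]{RY}. By the occupation formula, almost every sample path is a $j$-path on $I_j$ for all large $j$. It obeys $(P,N)$, contrary to Lemma \ref{lm-none}.
\end{proof}

We now combine the two halves of the paper.

\begin{theorem}\label{th-iff}
Let $g:K\to\R^{n\times l}$ be affine and independent of $(t,x)$. The following statements are equivalent.
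\begin{itemize}
\item[(i)] For all $u,v\in K$, either $g(u)=g(v)$ or $\rank[g(u)\ g(v)]=n$.
\item[(ii)] SDVI \eqref{S1} has a weak solution for all $x_0$ and all $f,F$ satisfying Assumption \ref{A1}.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{th-ex} shows that (i) implies (ii). Suppose that (i) fails for a pair $u_-,u_+$. Choose $e,e'\in\R^n$ with $(g(u_+)-g(u_-))^\top e\ne0$, $e'\ne0$ and $g(u_\pm)^\top e'=0$. These vectors are linearly independent. After shortening the segment $\Sigma=[u_-,u_+]$, we may assume that $g^\top e$ does not vanish on it.

Let $w$ be an affine function on $\R^m$ with $w(u_\pm)=\pm1$. On $\Sigma$ we have $|g(u)^\top e|^2=\alpha(w(u))$ for a positive, strictly convex quadratic function $\alpha$. Let $G^\pm$ be the functions constructed above for this $\alpha$, evaluated at $(t,e\cdot x,e'\cdot x)$. Choose $e''$ with $e\cdot e''=0$ and $e'\cdot e''=1$. With $\Pi_\Sigma$ the projection onto $\Sigma$, put
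$$f(u)=w(u)e'',\qquad F(t,x,u)=u-\Pi_\Sigma u+G^+\cdot(u-u_+)+G^-\cdot(u-u_-).$$
Then $F$ is the gradient in $u$ of the convex function
$$\tfrac12\big(|u-\Pi_\Sigma u|^2+G^+|u-u_+|^2+G^-|u-u_-|^2\big).$$
So $S=\{u_\pm\}$ where $G^\pm>0$, and $S=\Sigma$ elsewhere. Assumption \ref{A1} holds. For a weak solution, the processes $\theta=e\cdot x$, $y=e'\cdot x$ and $w(u(t))$ would contradict Theorem \ref{th-no}.
\end{proof}

\begin{cor}
All SDVIs in $\R^n$ satisfying Assumption \ref{A1} have weak solutions if and only if $n=1$. All those with $f=0$ have weak solutions if and only if $n\le2$.
\end{cor}
\begin{proof}
For $n=1$, condition \eqref{R} always holds. For $n\ge2$, add constant coordinates to \eqref{plane}.

Let $n=2$ and $f=0$. If a convex combination $a$ of matrices $gg^\top(t,x,v_i)$ with positive weights is singular, then their ranges lie in one line $H$. The set of $u\in S(t,x)$ for which $g(t,x,u)$ has range in $H$ is convex. By the intermediate value theorem, it contains a point at which $gg^\top$ has the same trace as $a$. At that point $gg^\top=a$. Thus \eqref{degconv} holds, and Theorem \ref{th-bang} applies.

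For $n\ge3$, take $K=[1,2]$ and
$$dx_1=u\,dB_t,\qquad dx_2=(3-u)\,dB_t,\qquad dx_3=2x_1u\,dB_t,$$
with the other coordinates constant. The process $y=(2x_1^2-2x_3-5t)/3$ has derivative $w=(2u^2-5)/3\in[-1,1]$. Moreover $(3-u)^2=\alpha(w)$, where $\alpha(w)=\big(3-\sqrt{(3w+5)/2}\,\big)^2$ is positive and strictly convex. By Theorem \ref{th-no}, there is no weak solution for $F=-G(t,x_2,y)$.
\end{proof}

\begin{remark}\rm
The function $G$ depends on time, and we do not decide the autonomous planar case with drift. In $\R^3$, existence fails even for autonomous polynomial data and linear $F$. Consider, with $x(0)=0$ and $u\in\Sign x_1$,
$$dx_1=-u\,dt+(x_3-x_2^2)\,dB_t,\qquad dx_2=u\,dB_t,\qquad dx_3=dt+2x_2u\,dB_t .$$
Then $r=x_3-x_2^2$ satisfies $r'=1-u^2$. By the occupation formula, $x_1\ne0$ for a.e. $t$ with $r\ne0$, so $r'=0$ at these times. Also $r'=0$ a.e. on $\{r=0\}$. Hence $r\equiv0$ and $u^2=1$ a.e. But then $x_1'\in-\Sign x_1$, which forces $x_1\equiv0$ and $u=0$, a contradiction. The argument is local, so the coefficients may be truncated.
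\end{remark}

\section{Two applications}
In this section, we apply our results to the circuit of \cite{ZCHL} and to optimal control.

\subsection{The circuit with ideal diodes}
The circuit in \cite[Section 5.1]{ZCHL} is SDVI \eqref{S1} with $n=2$, $l=1$, $K=[-10,10]^2\times[0,20]^2$ and the mapping $F+\eps u$. Here, for real constants $c_1,c_2,c_3$,
\begin{align*}
f&=\big(-\tfrac23x_1+\tfrac13(u_2-u_3)+2\sin(3t-\tfrac\pi3),\ -\tfrac15x_2+u_1+u_4\big)^\top,\\
g&=c_1x+c_2(u_1+u_2+u_3+u_4)(1,1)^\top+(c_3\sin t,0)^\top,\\
F&=(x_2-u_3,\ x_1+u_4,\ u_1-x_1,\ x_2-u_2)^\top .
\end{align*}
For $\eps>0$, let $x_\eps$ be its unique solution. The simulations in \cite{ZCHL} suggest that $x_\eps$ approaches a solution for $\eps=0$. We confirm this in law, along subsequences.

\begin{theorem}
For all $c_1,c_2,c_3$ and $x_0$, the circuit with $\eps=0$ has a weak solution. The laws of $x_\eps$ and $x_{h,\eps}$ are tight in $C([0,T];\R^2)$, and every limit point as $h,\eps\to0$ is the law of the state of such a solution.
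\end{theorem}
\begin{proof}
Assumption \ref{A1} holds, since $K$ is compact and $D_uF$ is skew-symmetric. We show that $g$ is constant on $S^*(t,x)$.

The variational inequality splits into one for $(u_1,u_3)$ and one for $(u_2,u_4)$. If $S(t,x)$ is not a singleton, it therefore contains points $u\ne v$ that differ in only one of these pairs. Suppose that they differ in both coordinates of the pair. Then, on the open segment between $u$ and $v$, both coordinates are interior to their intervals, so both corresponding components of $F$ vanish. These two equations determine the pair, which is a contradiction.

Thus $u-v$ has exactly one nonzero coordinate, and $D_xF^\top(u-v)$ is a nonzero multiple of $(1,0)^\top$ or $(0,1)^\top$. So one fixed component of $g$ vanishes on $S^*(t,x)$. Any two values of $g(t,x,\cdot)$ differ by a multiple of $(1,1)^\top$. Hence $g$ is constant on $S^*(t,x)$, and Theorem \ref{th-ex} applies. Its proof applies without change to $x_\eps$.
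\end{proof}

\subsection{Optimal control without convexity}
Let $U$ be a compact metric space. Let $f$ and $g$ be continuous on $[0,T]\times\R^n\times U$ and of linear growth in $x$, uniformly in $(t,u)$. No affine structure is assumed. Consider the minimization of
$$\E\Big[\int_0^Tc(t,x(t))\,dt+c_T(x(T))\Big]$$
over all weak solutions of \eqref{S1} with $S$ replaced by $U$. The functions $c$ and $c_T$ are continuous and of polynomial growth. Define $\Psi$ by \eqref{Psi} with the same replacement. The existence theorems of \cite{ENJ,HL} give an ordinary optimal control when $\Psi$ has convex values. This hypothesis can be confined to singular covariances.

\begin{theorem}
If \eqref{degconv} holds, there is an optimal control of the form $u(t)=s(t,x(t))$, with $s$ Borel. Its cost is also minimal among all relaxed solutions.
\end{theorem}
\begin{proof}
By the moment bounds of Lemma \ref{lm-comp}, the cost is continuous and affine on the compact set $\mathcal R$. It depends only on the flux, so it defines a continuous affine function on $\mathcal M$. Its minimum is attained at an extreme point. By Theorem \ref{th-bang}(i) and \eqref{degconv}, this point is the flux of a solution for $\Psi$ whose characteristics are Borel functions of $(t,X_t)$. We obtain $s$ and $B$ as in the proof of Theorem \ref{th-ex}.
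\end{proof}

For example, let $n=2$, $l=1$ and $U=\{1,2\}$, and suppose that $g(t,x,1)$ and $g(t,x,2)$ are linearly independent for all $(t,x)$. This covers the allocation of effort between two risky projects, only one of which can run at a time. The set $\Psi(t,x)$ is never convex, and $gg^\top$ is always singular. Nevertheless \eqref{degconv} holds for every drift, so an optimal switching rule exists.

\begin{thebibliography}{99}\small
\bibitem{Al} W. K. Allard, An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled, Proc. Sympos. Pure Math. 44 (1986), 1--28.
\bibitem{ABG} A. Arapostathis, V. S. Borkar and M. K. Ghosh, Ergodic Control of Diffusion Processes, Cambridge University Press, 2012.
\bibitem{Ba} M. T. Barlow, One dimensional stochastic differential equations with no strong solution, J. London Math. Soc. 26 (1982), 335--347.
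\bibitem{Co} E. D. Conway, Stochastic equations with discontinuous drift, Trans. Amer. Math. Soc. 157 (1971), 235--245.
\bibitem{DR} G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, Ann. of Math. 184 (2016), 1017--1039.
\bibitem{ENJ} N. El Karoui, D. Huu Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987), 169--219.
\bibitem{FR} E. B. Fabes and N. M. Rivi\`ere, Singular integrals with mixed homogeneity, Studia Math. 27 (1966), 19--38.
\bibitem{Fig} A. Figalli, Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients, J. Funct. Anal. 254 (2008), 109--153.
\bibitem{Fil} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
\bibitem{GPS} J. G. Garrido, P. P\'erez-Aros and M. Staudigl, Stochastic differential inclusions driven by maximal monotone operators with empty interiors, arXiv:2602.23145.
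\bibitem{HL} U. G. Haussmann and J.-P. Lepeltier, On the existence of optimal controls, SIAM J. Control Optim. 28 (1990), 851--902.
\bibitem{JZ} B. Jourdain and A. Zhou, Existence of a calibrated regime switching local volatility model, Math. Finance 30 (2020), 501--546.
\bibitem{Ki} M. Kisielewicz, Stochastic Differential Inclusions and Applications, Springer, 2013.
\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{LV} A. A. Levakov and M. M. Vas'kovskii, Existence of weak solutions of stochastic differential equations with discontinuous coefficients and with a partially degenerate diffusion operator, Differ. Equ. 43 (2007), 1051--1066.
\bibitem{PS} J.-S. Pang and D. E. Stewart, Differential variational inequalities, Math. Program. 113 (2008), 345--424.
\bibitem{RY} D. Revuz and M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.
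\bibitem{SZH} H.-Z. Song, Y.-J. Zhang and N.-J. Huang, A new class of stochastic differential variational--hemivariational inequalities in Hilbert spaces with an application, arXiv:2611.35687.
\bibitem{Tr} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, Electron. J. Probab. 21 (2016), no. 22.
\bibitem{Uy} Nguyen Xuan Uy, Removable sets of analytic functions satisfying a Lipschitz condition, Ark. Mat. 17 (1979), 19--27.
\bibitem{ZCHL} Y.-J. Zhang, T. Chen, N.-J. Huang and X.-S. Li, Stochastic differential variational inequalities with applications, arXiv:2212.08366.
\end{thebibliography}
\end{document}
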